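# A multiobjective double bundle method converging at a polynomial rate on subanalytic DC problems without constraint qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Bundle methods for constrained multiobjective problems commonly merge the objectives and the constraints into an improvement function. We study whether the iterates of such a method converge when all the functions are differences of convex (DC) functions. We assume that the DC components are subanalytic, for instance semialgebraic, that the starting point is strictly feasible and that its level set is bounded. No constraint qualification is assumed. We consider a double bundle method whose descent parameter after $h$ serious steps is $1-c/(h+1)$, where $0<c<1$. Its iterates are proved to have finite length and to converge to a single point, which satisfies an asymptotic Karush–Kuhn–Tucker condition. The distance to the limit decreases polynomially in the total number of serious and null steps, with an exponent depending on the problem. The order $1/h$ cannot be replaced by $h^{-\gamma}$ for any $\gamma<1$, since the method then has a nonconvergent run on a polynomial problem in three variables. The main tool is a new Łojasiewicz-type inequality relating the decrease of the improvement function to the slack in the constraints.

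**Keywords:** Multiobjective optimization, Nonsmooth optimization, DC programming, Bundle methods, Improvement function, Łojasiewicz inequality

## 1 Introduction

A descent method for a multiobjective problem starts from a feasible decision and repeatedly replaces it with one that is better in every objective. Its output is meant to be a single compromise. It is therefore important to know whether the iterates settle at one point, and how soon they do so.

This paper deals with descent methods based on the improvement function, that is, the maximum of the changes in the objectives and the values of the constraints. The construction comes from the method of centres [10, 17] and is the basis of the multiobjective bundle methods in [12, 14]. Montonen and Joki [15] combined it with the double bundle method [11] and obtained the method MDBDC for DC objectives and constraints. Related single-objective methods are given in [18, 20]. For nonconvex problems, these works mainly concern termination with positive tolerances or the stationarity of cluster points. The proof of Theorem 3.10 in [15] treats the iterates as a convergent sequence, but compactness provides only cluster points.

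Convergence of nonconvex iterations is usually derived from the Łojasiewicz inequality [2]. This has been done for the DC algorithm [13] and, under additional hypotheses, for nonsmooth descent methods [16]. For nonconvex constraints that are approximated locally, the closest results are due to Bolte and Pauwels [6] and Yu, Pong and Lu [22]. They concern one objective and smooth constraints, and they require the Mangasarian–Fromovitz constraint qualification. This condition can be obtained by perturbing a semialgebraic problem [5], but it may fail for the problem that was posed. For several objectives, convergence and rates have been derived under convexity or a Polyak–Łojasiewicz assumption (see e.g. [3, 19]).

Our aim is to prove convergence, with a rate, without any of these conditions. We use a variant of MDBDC whose essential new feature is the descent parameter $m_h=1-c/(h+1)$, $0<c<1$. Suppose that the DC components are subanalytic and that the starting point is strictly feasible and has a bounded level set. We prove that the iterates have finite length, and that after $\iota$ serious and null steps their distance to the limit is $O(\iota^{-r})$. The exponent $r>0$ depends on the problem and the parameters, and the implied constant depends on the run. The limit satisfies an asymptotic KKT condition. With an optional exploration rule, it is also Clarke stationary for the improvement function, as sought in [15], without the polytope assumption used there. We also show that convergence can fail if $1-m_h$ is of order $h^{-\gamma}$ with $\gamma<1$, and in particular if $m_h$ is constant. To our knowledge, the convergence result is new even for one objective and polynomial data.

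The difficulty is the following. The decrease $\delta_h$ of the improvement function cannot exceed the slack in the constraints at the new point. Near a degenerate boundary point, this slack can be far smaller than the slopes of the objectives would suggest. Sufficient decrease then allows steps of length $\sqrt{\delta_h}$, and these need not be summable. We show that the method loses slack only slowly and that a long step has to be paid for by a gain in slack. This leads to a potential containing the logarithm of the slack. As in [6], we work with the value of the subproblem. As in proofs of the classical gradient inequality (see [8]), we use resolution of singularities.

Section 2 contains the assumptions and the results we need from subanalytic geometry. In Section 3, we derive the inequality, state the method and prove its convergence. Section 4 gives two examples showing the limits of the result, and Section 5 concludes the paper.

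## 2 Preliminaries

We study the problem

$$\min_{x\in X}\quad f_1(x),\dots,f_k(x),\qquad X=\{x\in\mathbb R^n\mid f_l(x)\le 0,\ l\in L\}.\tag{1}$$

Here $I=\{1,\dots,k\}$, the index set $L$ is finite, disjoint from $I$ and possibly empty, and $J=I\cup L$. For every $j\in J$ we are given a *DC decomposition* $f_j=p_j-q_j$ with convex $p_j,q_j:\mathbb R^n\to\mathbb R$. The symbol $\partial$ denotes the Clarke subdifferential [7], and $\partial q(x)=\prod_{j\in J}\partial q_j(x)$.

Let $\chi_j=1$ for $j\in I$ and $\chi_j=0$ for $j\in L$. The *improvement function* and the *slack* are

$$H(z,x)=\max_{j\in J}\{f_j(z)-\chi_jf_j(x)\},\qquad b(x)=\min_{l\in L}\{-f_l(x)\},$$

with $b=+\infty$ if $L$ is empty. If $\delta=-H(z,x)$, then

$$f_i(z)\le f_i(x)-\delta\quad\text{for all } i\in I,\qquad b(z)\ge\delta.\tag{2}$$

The following assumptions are in force throughout Section 3.

**A1:** The graphs of all $p_j$ and $q_j$ are subanalytic.

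**A2:** The starting point satisfies $b(x_0)>0$, and the set $\mathcal F_0=\{x\in X\mid f_i(x)\le f_i(x_0),\ i\in I\}$ is bounded.

Assumption A1 covers semialgebraic and real analytic components, together with their finite sums and maxima. We let $\Lambda$ be a Lipschitz constant of all the components on a ball containing every point within distance 2 of $\mathcal F_0$.

Next we recall the optimality conditions. For $x\in X$, let $F(x)$ be the union of the sets $\partial f_i(x)$, $i\in I$, and let $G(x)$ be the union of the sets $\partial f_l(x)$ over the active constraints. The point $x$ is *weakly Pareto stationary* [15] if $0\in\operatorname{conv}F(x)+\operatorname{cl}\operatorname{cone}G(x)$. Taking subdifferentials in the first argument, we have $\partial H(x,x)\subseteq\operatorname{conv}(F(x)\cup G(x))$ by the maximum rule [7]. Thus $0\in\partial H(x,x)$ implies weak Pareto stationarity whenever $0\notin\operatorname{conv}G(x)$.

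In the absence of a constraint qualification, we use a DC form of the sequential condition in [1].

**Definition 2.1.** A point $x^*\in X$ is an *asymptotic KKT point* if there are sequences of points $x\to x^*$ and $z\to x^*$, subgradients $\xi_j\in\partial p_j(z)$ and $s_j\in\partial q_j(x)$, and multipliers $\mu_j\ge0$ with $\sum_{i\in I}\mu_i=1$, along which

$$\Big\|\sum_{j\in J}\mu_j(\xi_j-s_j)\Big\|+\sum_{j\in J}\mu_j\|z-x\|+\sum_{l\in L}\mu_l|f_l(x)|\to0.$$

If the multipliers are bounded, their cluster points are KKT multipliers for the condition $0\in\sum_j\mu_j(\partial p_j(x^*)-\partial q_j(x^*))$. Unlike the Fritz John condition, the asymptotic KKT condition does not hold automatically at degenerate boundary points.

For subanalytic geometry we refer to [4, 21]. The restriction of a continuous subanalytic function to a closed ball is globally subanalytic. Globally subanalytic sets and functions are closed under first-order definitions, and hence under taking infima. We need two further results.

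**Theorem 2.2.** [4, Theorem 0.1 and Corollary 4.9]

*(i) Every compact subanalytic subset of a Euclidean space is the image of a compact real analytic manifold under an analytic map.*

*(ii) Let $g$ be analytic on a compact real analytic manifold $M$ and not identically zero on any component. Then there are a compact real analytic manifold $M'$ and a surjective analytic map $\pi:M'\to M$ such that, in suitable coordinates near each point, $g\circ\pi$ is a monomial times a nonvanishing analytic function.*

**Theorem 2.3.** [21, 4.13] *Let $\Phi(y,\theta)$ be a globally subanalytic function of a parameter vector $y$ and of $\theta>0$. There is a finite set $E\subset\mathbb Q$ such that, for each $y$, either $\Phi(y,\theta)=0$ for all small $\theta$, or $\Phi(y,\theta)/\theta^{\kappa}$ has a finite nonzero limit as $\theta\downarrow0$ for some $\kappa\in E$.*

## 3 Double bundle method with an increasing descent parameter

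We fix $0<t_{\min}\le t_{\max}$ and write $T=t_{\min}$. The letter $C$ denotes positive constants whose value may change from line to line.

### 3.1 Cutting plane model and direction finding

We begin with an idealized subproblem, which serves only as a benchmark. For $x\in\mathcal F_0$ and $s\in\partial q(x)$, let

$$\varphi_j(z)=p_j(z)-q_j(x)-s_j^\top(z-x)-\chi_jf_j(x),$$

$$v(x,s)=-\min_{z\in\mathbb R^n}\Big\{\max_{j\in J}\varphi_j(z)+\frac1{2T}\|z-x\|^2\Big\}.\tag{3}$$

This problem is strongly convex. A point $z$ solves it if and only if there are $\eta\in\mathbb R$, subgradients $\xi_j\in\partial p_j(z)$ and a vector $\nu$ in the unit simplex of $\mathbb R^J$ such that

$$\varphi_j(z)+\eta\le0,\quad \nu_j(\varphi_j(z)+\eta)=0\quad(j\in J),\qquad \sum_{j\in J}\nu_j(\xi_j-s_j)=\frac{x-z}{T}.\tag{4}$$

We abbreviate $v=v(x,s)$, $e=\|z-x\|$ and $\lambda=\sum_{i\in I}\nu_i$. Note that $\eta=v+e^2/(2T)$.

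**Lemma 3.1.** *For every real $\beta\in[0,b(x)]$,*

$$v\ge(1-\lambda)\beta+\frac{e^2}{2T}.\tag{5}$$

*Moreover, $0\le v\le\eta\le2v$ and $e\le2\Lambda T$.*

*Proof.* Convexity and (4) give

$$-(1-\lambda)\beta\ge\sum_j\nu_j\varphi_j(x)\ge\sum_j\nu_j\big(\varphi_j(z)+(\xi_j-s_j)^\top(x-z)\big)=-\eta+\frac{e^2}{T},$$

which is (5). The choice $\beta=0$ yields $0\le v\le\eta\le2v$ and $e^2/T\le\eta$. Finally, $\varphi_1$ vanishes at $x$ and has a subgradient of norm at most $2\Lambda$ there. Hence $\eta\le-\varphi_1(z)\le2\Lambda e$, and the last claim follows. □

The method itself uses only function values and arbitrary subgradients. At a *centre* $x\in\mathcal F_0$ it keeps two finite *bundles* of points, both containing $x$. At each $u\in\mathcal B_1$ it stores subgradients $\xi_j(u)\in\partial p_j(u)$. At each $u\in\mathcal B_2$ it stores subgradients $s_j(u)\in\partial q_j(u)$. We require $\|u-x\|\le1$ for $u\in\mathcal B_2$. The model of $H(\,\cdot\,,x)$ is

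$$\hat H(z)=\min_{u\in\mathcal B_2}\ \max_{j\in J}\ \big\{\hat p_j(z)-q_j(u)-s_j(u)^\top(z-u)-\chi_jf_j(x)\big\},$$

where $\hat p_j(z)=\max_{u\in\mathcal B_1}\{p_j(u)+\xi_j(u)^\top(z-u)\}$. If the decompositions are first rewritten with a common concave part, as in [15], this is the double cutting plane model of that paper. Minima of convex models are also used in [18].

For $t\in[t_{\min},t_{\max}]$, the *trial point* $x^+$ and the *predicted decrease* $\Delta$ are given by

$$x^+\in\operatorname*{arg\,min}_{z\in\mathbb R^n}\Big\{\hat H(z)+\frac1{2t}\|z-x\|^2\Big\},\qquad\Delta=-\hat H(x^+).\tag{6}$$

A global minimizer is found by solving $|\mathcal B_2|$ convex quadratic programs.

**Lemma 3.2.** *The trial point has the following properties:*

*(i) $\Delta\ge v(x,s(x))+\|x^+-x\|^2/(2t_{\max})$.*

*(ii) $\Delta\ge-H(u,x)-\|u-x\|^2/(2T)$ for every $u\in\mathcal B_2$.*

*(iii) $\|x^+-x\|\le4\Lambda t_{\max}$.*

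*(iv) $H(x^+,x)+\Delta\le\max_j\{p_j(x^+)-\hat p_j(x^+)\}$.*

*Proof.* Since $\hat p_j\le p_j$, we have $\hat H\le\max_j\varphi_j$ for $s=s(x)$, and $\hat H(u)\le H(u,x)$ for $u\in\mathcal B_2$. Together with $t\ge T$, these give (i) and (ii).

The linearizations of $q_j$ lie below $q_j$. This gives (iv). It also gives $\hat H(z)\ge-2\Lambda\|z-x\|$, when we use the cut of $p_1$ at $x$. Hence $\Delta\le2\Lambda\|x^+-x\|$, and (iii) follows from (i). □

### 3.2 A Łojasiewicz inequality for the improvement function

Our goal is a lower bound for $v$ that remains useful when the slack is very small. The next lemma provides a direction along which several small functions all change quickly, while the relative change of one further function is controlled.

**Lemma 3.3.** *Let $\Omega$ be a compact subanalytic subset of a Euclidean space, and let $a_0,a_1,\dots,a_k$ be analytic functions on that space. For every $\alpha<1$ sufficiently close to 1, there are $\rho\in(0,1)$ and $C>0$ with the following property. Suppose that $\omega\in\Omega$ and $0<a_i(\omega)\le\rho$ for $i=1,\dots,k$, and put $a=\min_{1\le i\le k}a_i(\omega)$. Then there is an analytic curve $\omega(\tau)\in\Omega$, defined for $\tau$ near zero, such that $\omega(0)=\omega$ and the derivatives along it at $\tau=0$ satisfy*

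$$\|\omega'\|\le C,\qquad a_i'\ge a^\alpha\quad(i=1,\dots,k),\qquad|a_0'|\le C\,|a_0(\omega)|\,a^{\alpha-1}.$$

*Proof.* Write $\Omega$ as the image of a compact manifold by Theorem 2.2 (i), and pull the functions back. We discard the components on which some $a_i$ with $i\ge1$ vanishes identically. On a component where $a_0$ vanishes identically, the last estimate is trivial and we ignore $a_0$.

Apply Theorem 2.2 (ii) to the product of the remaining functions. By unique factorization of analytic germs, each factor becomes locally a monomial times a nonvanishing function. By compactness, we obtain finitely many analytic maps $\pi$ into $\Omega$, each defined near a cube $[-1,1]^d$, such that the images of the cubes cover all the points in question and

$$a_i(\pi(u))=U_i(u)\prod_{r=1}^du_r^{A_{ir}}.$$

There are constants $c_0\in(0,1)$ and $C_0$ such that $|U_i|\ge c_0$ and $\|\nabla U_i\|_1\le C_0|U_i|$ on all the cubes.

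Let $\alpha\in(0,1)$ be such that $1/(1-\alpha)$ is at least the degree of every monomial, and let $\rho<c_0$. Given $\omega=\pi(u)$, define the vector $w$ by

$$w_r=\operatorname{sign}(u_r)\min\{1,\ |u_r|\,a^{\alpha-1}\}.$$

Vanishing coordinates of $u$ stay zero along $u+\tau w$. Therefore, the derivative of $a_i\circ\pi$ in the direction $w$ equals

$$a_i(\omega)\Big(\sum_{r:\,u_r\ne0}A_{ir}\min\{|u_r|^{-1},a^{\alpha-1}\}+\frac{\nabla U_i(u)^\top w}{U_i(u)}\Big).$$

For $i=0$, the expression in parentheses is at most $Ca^{\alpha-1}$ in absolute value.

Let $i\ge1$. Since $0<a_i(\omega)<c_0$, the monomial is nonconstant and none of its variables vanishes. The smallest of them satisfies $|u_r|\le(a_i(\omega)/c_0)^{1-\alpha}$. Since also $a\le a_i(\omega)$, the sum is at least $c_0\,a_i(\omega)^{\alpha-1}$. Decrease $\rho$ so that $c_0\rho^{\alpha-1}\ge2C_0$. Then the derivative is at least $\frac12c_0\,a_i(\omega)^\alpha\ge\frac12c_0a^\alpha$. The curve $\omega(\tau)=\pi(u+2\tau w/c_0)$ has the required properties. □

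We can now prove the inequality on which the convergence analysis rests.

**Theorem 3.4.** *Let A1 and A2 hold. There are $\alpha\in(\frac12,1)$ and $N\ge2$ such that every $\bar f\in\mathbb R^k$ has a number $\rho\in(0,1)$ with the following property. Let $x\in\mathcal F_0$ satisfy $0<f_i(x)-\bar f_i\le\rho$ for all $i\in I$, and put $a=\min_{i\in I}\{f_i(x)-\bar f_i\}$. Then, for every $s\in\partial q(x)$ and every real $\beta\in[0,b(x)]$,*

$$v(x,s)\ge\beta-\frac{\beta^2}{a^{2\alpha}}\tag{7}$$

*and*

$$v(x,s)\ge\min\{\beta,\ a^N\}.\tag{8}$$

The coefficient of $\beta$ in (7) and (8) is exactly one. This is what Section 3.4 needs, and a smaller constant would not suffice there.

*Proof.* In Steps 1–3, the vector $\bar f$ is fixed and all constants may depend on it.

*Step 1: differentiation of the optimality conditions.* Let $\Omega$ consist of the tuples

$$\omega=(x,s,z,\xi,\nu,\eta,P,Q,\tilde a),$$

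where $x\in\mathcal F_0$, $s\in\partial q(x)$, the quantities $z,\xi,\nu,\eta$ are as in (4), and

$$P_j=p_j(z),\quad Q_j=q_j(x)\quad(j\in J),\qquad\tilde a_i=f_i(x)-\bar f_i-\eta\quad(i\in I).$$

The set $\Omega$ is closed, and it is bounded by Lemma 3.1. It is subanalytic by A1, because a subgradient of a convex function is characterized by the subgradient inequality on a unit ball.

Consider an analytic curve in $\Omega$, and let primes denote derivatives at $\tau=0$. The function $P_j(\tau)-\xi_j(0)^\top z(\tau)$ has a minimum at zero, so $P_j'=\xi_j^\top z'$. Likewise, $Q_j'=s_j^\top x'$. Hence $\psi_j=P_j-Q_j-s_j^\top(z-x)$ satisfies

$$\psi_j'=(\xi_j-s_j)^\top z'-(s_j')^\top(z-x).$$

If $\nu_j(0)>0$, then $\varphi_j(z)=-\eta$ for all $\tau$ near zero. This means that $\psi_j=\tilde a_j+\bar f_j$ if $j\in I$, and $\psi_j=-\eta$ if $j\in L$. Multiplying by $\nu_j$, summing and using (4), we obtain

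$$\Big|\sum_{i\in I}\nu_i\tilde a_i'-(1-\lambda)\eta'\Big|\le\Big(1+\frac1T\Big)\,e\,\|\omega'\|.\tag{9}$$

*Step 2: two bounds on the multipliers.* We apply Lemma 3.3 twice, with a common $\alpha\in(\frac12,1)$ and a common $\rho\le\frac14$. Let $x$ be as in the statement, and suppose that $\eta\le a/2$. Then $0<\tilde a_i\le\rho$ and $\min_i\tilde a_i\in[a/2,a]$.

First use the functions $\tilde a_1,\dots,\tilde a_k$, with $\eta$ in the role of $a_0$. Inequality (9) gives $\lambda a^\alpha\le C(e+\eta a^{\alpha-1})$. Since $\eta\le2v$, there is a constant $C_1$ such that

$$\lambda\le C_1\Big(\frac e{a^\alpha}+\frac va\Big).\tag{10}$$

Next use $\eta$ as the only small function, with $a_0=0$. If $\eta>0$, then (9) gives

$$(1-\lambda)\eta^\alpha\le C(e+\lambda).\tag{11}$$

*Step 3: the inequalities for fixed $\bar f$.* We prove (8), and (7) with its last term multiplied by a constant $K\ge4$. Both are trivial if $v\ge\beta$, so let $v<\beta$.

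If $\eta>a/2$, then $\beta>v>a/4$. Thus $v\ge a^2$ and $\beta-K\beta^2a^{-2\alpha}\le0$, and both claims hold. Assume from now on that $\eta\le a/2$.

By (5) and (10),

$$v\ge\beta-C_1\frac{\beta e}{a^\alpha}+\frac{e^2}{2T}-C_1\frac{\beta v}a\ge\beta-\Big(\frac{C_1^2T}2+C_1\Big)\frac{\beta^2}{a^{2\alpha}}.$$

Here we minimized over $e$ and used $v<\beta$ and $a^{2\alpha}\le a$. This proves the first claim.

Since $v<b(x)$, we may also use (5) with $v$ in place of $\beta$. It gives $e^2\le2T\lambda v$. Inserting this into (10) yields

$$\lambda\le\frac\lambda2+(C_1^2T+C_1)\frac v{a^{2\alpha}}.$$

Therefore, both $\lambda$ and $e$ are at most $Cva^{-2\alpha}$.

If $\lambda\ge\frac12$, it follows that $v\ge a^{2\alpha}/C$. If $\lambda<\frac12$, then $v\ge\beta/2>0$ by (5), and (11) gives $v^\alpha\le Cva^{-2\alpha}$. In both cases $v\ge a^{2\alpha/(1-\alpha)}/C$. After decreasing $\rho$, we obtain (8) with $N=1+2\alpha/(1-\alpha)$.

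*Step 4: exponents independent of $\bar f$.* For given $\bar f$, $\rho$ and $\theta>0$, consider the triples $(x,s,\beta)$ as in the statement for which $a=\theta$ and $v<\beta$. Let $\Phi_1$ and $\Phi_2$ be the infima of $v$ and of $\beta^2/(\beta-v)$ over these triples, both truncated from above at 1. They are globally subanalytic functions of $(\bar f,\rho,\theta)$. Let $E$ be a finite set of exponents provided by Theorem 2.3 for both functions.

Choose $N\ge2$ larger than every element of $E$. Choose $\alpha\in(\frac12,1)$ such that $2\alpha$ is larger than every element of $E$ below 2. By Step 3, each $\bar f$ has a $\rho$ for which $\Phi_1$ and $\Phi_2$ are positive and the exponent of $\Phi_2$ is less than 2. Thus $\Phi_1\ge\theta^N$ and $\Phi_2\ge\theta^{2\alpha}$ for all small $\theta$. Since $a\le\rho$, one more decrease of $\rho$ gives (7) and (8). □

### 3.3 Algorithm

The method is stated without a stopping tolerance, because we study its asymptotic behaviour.

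---

**Algorithm 1** Double bundle method with a variable descent parameter

**Data:** The starting point $x_0$, the bounds $t_{\min}$ and $t_{\max}$, and the descent parameters $m_0,m_1,\ldots\in(0,1)$.

**Step 0.** *(Initialization)* Set $h=0$.

**Step 1.** *(Bundle selection)* Choose any bundles $\mathcal B_1$ and $\mathcal B_2$ for the centre $x_h$, as described in Section 3.1.

**Step 2.** *(Trial point)* If desired, add finitely many points to the bundles, keeping $\mathcal B_2$ within distance 1 of $x_h$. Choose $t\in[t_{\min},t_{\max}]$, and compute $x^+$ and $\Delta$ from (6).

**Step 3.** *(Serious step)* If $\Delta>0$ and
$$H(x^+,x_h)\le-m_h\Delta,\tag{12}$$
then set $x_{h+1}=x^+$, increase $h$ by one and go to Step 1.

**Step 4.** *(Null step)* Add $x^+$ to $\mathcal B_1$ and go to Step 2.

---

We call an execution of Step 2 a *trial*, and the trials made at one centre a *main iteration*. By (2), all the centres are strictly feasible and belong to $\mathcal F_0$. With the smallest permitted bundles, a trial costs one quadratic program and one evaluation of the components and their subgradients.

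The test (12) is that of MDBDC, except that its parameter depends on $h$. The method also differs from MDBDC in that $t$ stays in a fixed interval, $\mathcal B_2$ is kept local, and no cuts are deleted during a main iteration. In place of the procedure used in [11, 15] to guarantee Clarke stationarity, we allow the following optional rule.

**E:** A sequence $w_1,w_2,\dots$ dense in the closed unit ball is fixed. At the $\iota$-th trial of the run, the point $x_h+w_\iota$ is added to $\mathcal B_2$.

The rule is a deterministic counterpart of the random exploration of Greenstein and Hallak [9].

### 3.4 Convergence

We first bound the number of null steps. We then analyse sequences of serious steps and their multipliers, and collect the conclusions in Theorem 3.8.

**Lemma 3.5.** *There is a constant $C$ such that, for every $h$ and $\varepsilon>0$, the main iteration at $x_h$ contains at most $\big(1+C/((1-m_h)\varepsilon)\big)^n$ null steps with $\Delta\ge\varepsilon$.*

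*Proof.* By Lemma 3.2 (iii), all trial points lie in a fixed bounded set. Let $\Lambda'$ be a Lipschitz constant of the functions $p_j$ on a neighbourhood of its closed convex hull. At a null step with $\Delta\ge\varepsilon$, Lemma 3.2 (iv) gives $p_j(x^+)-\hat p_j(x^+)>(1-m_h)\varepsilon$ for some $j$.

Every earlier trial point $u$ of the same main iteration belongs to $\mathcal B_1$, and so $p_j(x^+)-\hat p_j(x^+)\le2\Lambda'\|x^+-u\|$. The trial points in question are therefore more than $(1-m_h)\varepsilon/(2\Lambda')$ apart. They lie in a ball of radius $4\Lambda t_{\max}$, and a comparison of volumes proves the claim. □

From now on, we fix $c\in(0,1)$ and take

$$m_h=1-\frac c{h+1}.\tag{13}$$

Bernoulli's inequality gives $m_h\ge(h/(h+1))^c$ for $h\ge1$. Consequently,

$$\Pi_h:=m_0m_1\cdots m_h\ge(1-c)(h+1)^{-c}.\tag{14}$$

The next theorem applies to any infinite sequence $x_0,x_1,\dots$ for which the quantities

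$$d_h=x_{h+1}-x_h,\qquad\delta_h=-H(x_{h+1},x_h),\qquad v_h=v(x_h,s^h),\quad s^h\in\partial q(x_h),$$

satisfy, for some $\sigma>0$ and all $h$,

$$\delta_h>0,\qquad\delta_h\ge m_hv_h+\sigma\|d_h\|^2.\tag{15}$$

By (2), such a sequence stays in $\mathcal F_0$, and each $f_i(x_h)$ decreases strictly to a limit $\bar f_i$. Setting $a_h=\min_{i\in I}\{f_i(x_h)-\bar f_i\}$, we have

$$0<a_{h+1}\le a_h-\delta_h,\qquad b(x_{h+1})\ge\delta_h.\tag{16}$$

In particular, $\sum_h\delta_h<\infty$.

**Theorem 3.6.** *Let A1, A2, (13) and (15) hold. Take $\alpha$ and $N$ from Theorem 3.4, and put $r_0=(1-c)/(N-1)$ and $N_1=N+1/r_0$. Then there is a constant $C$, depending on the sequence, such that for all large $h$*

$$a_h\le Ch^{-r_0},\qquad v_h\ge\frac{a_h^{N_1}}C,\qquad\sum_{h'\ge h}\|d_{h'}\|\le Ca_h^{1-\alpha}.$$

*Proof.* Take $\rho$ from Theorem 3.4 for the limit vector $\bar f$. Choose $h_0\ge1$ such that $f_i(x_h)-\bar f_i\le\rho$ for all $i\in I$ and $h\ge h_0-1$.

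*Step 1: the decrease cannot collapse.* For $h\ge h_0$, inequalities (8), (15) and (16) give

$$v_h\ge\min\{\delta_{h-1},a_h^N\},\qquad\delta_h\ge m_h\min\{\delta_{h-1},a_h^N\}.$$

Since $a_h$ decreases, induction yields $\delta_h\ge c_1\Pi_ha_h^N$ for $h\ge h_0-1$, where $c_1=\min\{1,\delta_{h_0-1}\}$. By the convexity of $a\mapsto a^{1-N}$,

$$a_{h+1}^{1-N}-a_h^{1-N}\ge(N-1)a_h^{-N}\delta_h\ge(N-1)c_1\Pi_h.$$

Summing and using (14), we get $a_h\le Ch^{-r_0}$. This in turn gives $\Pi_{h-1}\ge a_h^{1/r_0}/C$. Hence, for $h\ge h_0$,

$$\min\{v_h,\delta_{h-1}\}\ge c_1\Pi_{h-1}a_h^N\ge a_h^{N_1}/C.\tag{17}$$

*Step 2: long steps require a gain in slack.* Define

$$u_h=\frac{2\delta_h}{a_h^{2\alpha}},\qquad\theta_h=\min\Big\{1,\frac{2\delta_{h-1}}{a_h^{2\alpha}}\Big\},\qquad\ell_h=-\log\theta_h\ge0.$$

Note that $\theta_{h+1}\ge\min\{1,u_h\}$. We claim that, for $h\ge h_0$,

$$\frac{\sigma\|d_h\|^2}{\delta_h}\le\ell_h-\ell_{h+1}+\frac{2u_h}{1-c}-\log m_h.\tag{18}$$

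If $u_h\ge1$, then $\ell_{h+1}=0$, and the claim holds because its left-hand side is at most 1.

Suppose that $u_h<1$, so that $\log u_h\le-\ell_{h+1}$. The number $\beta=\theta_ha_h^{2\alpha}/2$ is at most $\delta_{h-1}\le b(x_h)$. Thus (7) gives $v_h\ge\beta(1-\theta_h/2)$, and (15) implies

$$0\le\frac{\sigma\|d_h\|^2}{\delta_h}\le1-Z,\qquad Z=m_h\frac{\theta_h}{u_h}\Big(1-\frac{\theta_h}2\Big).$$

From $Z\le1$ we obtain $\theta_h\le2u_h/(1-c)$. Moreover,

$$1-Z\le-\log Z=-\log m_h+\ell_h+\log u_h-\log(1-\theta_h/2),$$

and $-\log(1-\theta_h/2)\le\theta_h$. This proves (18).

*Step 3: summation.* The inequality between the arithmetic and geometric means gives

$$2\sqrt\sigma\,\|d_h\|\le\frac{\delta_h}{a_h^\alpha}+a_h^\alpha\,\frac{\sigma\|d_h\|^2}{\delta_h}.$$

We insert (18) and use the relations

$$a_h^\alpha u_h=\frac{2\delta_h}{a_h^\alpha},\qquad\frac{\delta_h}{a_h^\alpha}\le\frac{a_h^{1-\alpha}-a_{h+1}^{1-\alpha}}{1-\alpha},\qquad a_h^\alpha\ell_{h+1}\ge a_{h+1}^\alpha\ell_{h+1},\qquad-\log m_h\le\frac Ch.$$

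The result is

$$2\sqrt\sigma\,\|d_h\|\le\Psi_h-\Psi_{h+1}+C\frac{a_h^\alpha}h,\qquad\Psi_h=C_2a_h^{1-\alpha}+a_h^\alpha\ell_h\ge0,\tag{19}$$

where $C_2$ is a constant.

By (17), we have $\ell_h\le C(1+\log(1/a_h))$. Since $\alpha>1-\alpha$, it follows that $\Psi_h\le Ca_h^{1-\alpha}$. Furthermore, Step 1 gives

$$\sum_{h'\ge h}\frac{a_{h'}^\alpha}{h'}\le Ca_h^{1-\alpha}\sum_{h'\ge1}(h')^{-1-r_0(2\alpha-1)}\le Ca_h^{1-\alpha}.$$

Summing (19) completes the proof. □

The theorem also covers the exact iteration in which $x_{h+1}$ solves (3). Indeed, this iteration either becomes constant or satisfies (15) with $\sigma=1/(2T)$. If the functions $f_j$ are subanalytic and have $M$-Lipschitz gradients, we may take $p_j=\frac M2\|\cdot\|^2$ and $q_j=p_j-f_j$. The iteration is then a fixed-step form of the linearized method of centres of Pironneau and Polak [17].

The multiplier $\lambda$ of the objectives may tend to zero. The next lemma shows that the residuals are nevertheless smaller than $\lambda$ along a subsequence.

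**Lemma 3.7.** *Let A2, (13) and (15) hold, and let $e_h,\eta_h,\lambda_h$ correspond to a solution of (4) at $(x_h,s^h)$. Then $\lambda_h>0$ and $(e_h+\eta_h)/\lambda_h\to0$ along a subsequence.*

*Proof.* Otherwise, there is $M$ such that $\lambda_h\le M(e_h+\eta_h)$ for all large $h$. Use (5) with $\beta=\delta_{h-1}$, together with $\eta_h\le2v_h$. Minimizing over $e_h$, we get

$$v_h\ge\delta_{h-1}-\tfrac12M^2T\delta_{h-1}^2-2M\delta_{h-1}v_h.$$

Thus $\delta_h\ge m_h\delta_{h-1}(1-C\delta_{h-1})$ for all large $h$. Since $\sum_h\delta_h<\infty$, this implies $\delta_h\ge\Pi_h/C$ for all large $h$. By (14), the series $\sum_h\delta_h$ then diverges, which is a contradiction. □

We are ready to state the main result. Let $x^{(\iota)}$ denote the centre at the $\iota$-th trial, counting both serious and null steps.

**Theorem 3.8.** *Let A1 and A2 hold, and let the descent parameters be given by (13) with $0<c<1$. There is $r>0$, depending only on the DC components, $\mathcal F_0$, $t_{\min}$ and $c$, such that every run of Algorithm 1 has the following properties:*

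*(i) The centres satisfy $\sum_h\|x_{h+1}-x_h\|<\infty$ and converge to a point $x^*\in X$.*

*(ii) $\|x^{(\iota)}-x^*\|=O(\iota^{-r})$, where the implied constant depends on the run.*

*(iii) The limit $x^*$ is an asymptotic KKT point.*

*(iv) If the rule E is used, then*

$$H(x^*+w,x^*)+\frac{\|w\|^2}{2t_{\min}}\ge0\quad\text{whenever }\|w\|\le1.\tag{20}$$

*In this case $H(\,\cdot\,,x^*)$ has nonnegative directional derivatives at $x^*$, and $0\in\partial H(x^*,x^*)$. If, in addition, $0\notin\operatorname{conv}G(x^*)$, then $x^*$ is weakly Pareto stationary.*

*Proof.* Suppose first that there is a last centre $x^*=x_h$. Then (i) and (ii) are trivial. Lemma 3.5 shows that $\Delta\to0$ during the last main iteration, so $v(x^*,s(x^*))=0$ by Lemma 3.2 (i). Since $b(x^*)>0$, inequality (5) gives $e=0$ and $\lambda=1$. Now (4) proves (iii), with constant sequences.

Under the rule E, every point $x^*+w_\iota$ added during this main iteration stays in $\mathcal B_2$. Lemma 3.2 (ii) and $\Delta\to0$ give (20) for these $w_\iota$, and hence for all $w$ by density.

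Suppose next that there are infinitely many serious steps. By (12) and Lemma 3.2 (i), condition (15) holds with $s^h=s(x_h)$ and $\sigma=(1-c)/(2t_{\max})$. Theorem 3.6 gives (i) and

$$\|x_h-x^*\|\le Ca_h^{1-\alpha}\quad\text{for all large }h.$$

Every trial at $x_h$ has $\Delta\ge v_h\ge a_h^{N_1}/C$. Moreover, $1/(1-m_h)=(h+1)/c\le Ca_h^{-1/r_0}$. By Lemma 3.5, the main iteration at $x_h$ contains at most $Ca_h^{-n(N_1+1/r_0)}$ trials. Since $a_h$ decreases, the equality $x^{(\iota)}=x_h$ implies

$$\iota\le Ca_h^{-N_2},\qquad N_2=\frac1{r_0}+n\Big(N_1+\frac1{r_0}\Big).$$

This proves (ii) with $r=(1-\alpha)/N_2$.

For (iii), take the subsequence of Lemma 3.7 and set $\mu_j=\nu_j/\lambda_h$. The solutions $z_h$ of (3) converge to $x^*$, because $e_h\to0$ along this subsequence. The first two terms in Definition 2.1 equal $e_h/(T\lambda_h)$ and $e_h/\lambda_h$. If $\nu_l>0$ for some $l\in L$, then $\varphi_l(z_h)=-\eta_h$, and so $|f_l(x_h)|=|\varphi_l(x_h)|\le\eta_h+Ce_h$. The third term is thus at most $(\eta_h+Ce_h)/\lambda_h$. All three terms tend to zero.

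For (iv), fix $w$ in the unit ball and a subsequence $w_\iota\to w$. The point $x_h+w_\iota$ is still in $\mathcal B_2$ at the serious step ending its main iteration. At that step $\Delta\le\delta_h/m_h$, which tends to zero. Passing to the limit in Lemma 3.2 (ii) proves (20).

In both cases $H(x^*,x^*)=0$. Thus (20) says that $x^*$ is a local minimizer of $H(\,\cdot\,,x^*)+\|\cdot-x^*\|^2/(2t_{\min})$. The remaining claims follow from Fermat's rule and the maximum rule recalled in Section 2. □

## 4 Examples

Our first example shows that the exponent in Theorem 3.8 must depend on the problem, and that the limit need not have KKT multipliers.

**Example 4.1.** Let $n=k=1$ and let $N\ge2$ be even. Consider

$$f_1(x)=x,\qquad f_2(x)=-x^N,\qquad f_3(x)=x^2-4,$$

with $q_2=x^N$ and $q_1=q_3=0$. Take $x_0=\frac12$, $t=1$ and $\mathcal B_1=\mathcal B_2=\{x_h\}$. The first two pieces of the model are active in (6), every step is serious, and

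$$x_{h+1}=x_h-\frac{x_h^N}{1+Nx_h^{N-1}}.$$

Thus $x_h$ tends to zero with the exact order $h^{-1/(N-1)}$.

At the limit we have $0\in\partial H(0,0)=[0,1]$. The constraint qualification of [15] also holds there, because $G(0)=\{0\}$ and zero is an interior point of $X$. Nevertheless, $F(0)=\{1\}$, and the limit is not weakly Pareto stationary. Hence the passage from $0\in\partial H$ to weak Pareto stationarity in [15, Theorem 3.1 (iii)] requires a further condition, such as $0\notin\operatorname{conv}G(x^*)$.

The second example shows that $1/h$ is the correct power in (13). It uses the freedom in Step 1 to place in $\mathcal B_1$ a point that is not an earlier trial point.

**Theorem 4.2.** *Let $0\le\gamma<1$ and $0<c<1$, and suppose that $1-m_h\ge c(h+1)^{-\gamma}$ for all $h$. There is a problem in $\mathbb R^3$ with one objective, two constraints and polynomial DC components, satisfying A1 and A2, on which Algorithm 1 has a run whose cluster points fill a segment. This run uses $t=4$, has only serious steps, and has at most two points in each bundle.*

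*Proof.* Choose an even $N$ with $\gamma+N/(N-1)<2$. Write $x=(U,V,W)$, and let

$$f_1=U,\qquad f_2=(V^2+W^2)-(U^N+W^2),\qquad f_3=\|x\|^2-9.$$

We use the displayed decomposition of $f_2$, and $q_1=q_3=0$. Put $\bar h=h+h_1$, where the integer $h_1\ge1$ is so large that

$$\frac{20}{\bar h^2}\le c\,\bar h^{-\gamma}(4N\bar h)^{-N/(N-1)}\quad\text{for all }h\ge0.\tag{21}$$

We prescribe the last two coordinates of the centres. Let $V_h=(-1)^h/\bar h$, $W_0=0$ and $W_{h+1}=W_h\pm1/\bar h$. The signs are chosen so that $W_h$ increases until it reaches or passes 1, then decreases until it reaches or passes $-1$, and so on. This is possible because the harmonic series diverges.

Let $U_0=(4Nh_1)^{-1/(N-1)}$. The starting point is strictly feasible by (21). We construct the run inductively so that $U_h>0$ and

$$\frac1{4N\bar h}\le U_h^{N-1}\le\frac1{4N}.\tag{22}$$

Fix $h$, and write $U=U_h$, $D_V=V_{h+1}-V_h$ and $D_W=W_{h+1}-W_h$. Then $\frac32|D_W|\le|D_V|\le2|D_W|$, and $V_{h+1}=\vartheta D_V$ with $0<\vartheta<\frac12$. For $\mu\in[\frac12,1]$, define

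$$u=\Big(U,\ -\frac{D_V}{8\mu},\ W_h-\frac{D_W}{8\mu}\Big),\qquad\eta(\mu)=4\big(1-\mu-\mu NU^{N-1}\big),$$

and let $x^+=(U-\eta(\mu),V_{h+1},W_{h+1})$. Take $\mathcal B_1=\{x_h,u\}$ and $\mathcal B_2=\{x_h\}$.

The error at $x^+$ of the cut of $p_2$ taken at $u$ is

$$R(\mu)=\Big(\vartheta+\frac1{8\mu}\Big)^2D_V^2+\Big(1+\frac1{8\mu}\Big)^2D_W^2\le\frac9{16}D_V^2+\frac{25}{16}D_W^2\le D_V^2+D_W^2\le\frac5{\bar h^2}.$$

The error of the cut taken at $x_h$ is $D_V^2+D_W^2$. Hence the cut at $u$ attains the maximum in $\hat p_2(x^+)$. The corresponding piece of the model has the gradient

$$g=\Big(-NU^{N-1},\ -\frac{D_V}{4\mu},\ -\frac{D_W}{4\mu}\Big),$$

and by construction $x^+-x_h=-4\big((1-\mu)(1,0,0)+\mu g\big)$.

The objective piece has the value $-\eta(\mu)$ at $x^+$. The constraint piece has the same value if and only if

$$\eta(\mu)=\frac{U^N-V_{h+1}^2-D_W^2+R(\mu)}{1+NU^{N-1}}.\tag{23}$$

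By (21) and (22), we have $5/\bar h^2\le U^N/4$. The right-hand side of (23) therefore lies in $[U^N/2,2U^N]\subset(0,1)$. Since $\eta(\frac12)>1$ and $\eta(1)<0$, equation (23) has a solution $\mu$. Fix it, and put $\eta=\eta(\mu)$.

We have $f_3(x^+)\le-3$, so the pieces belonging to $f_3$ are inactive. Thus $x^+$ satisfies the optimality conditions of the convex problem (6) with $t=4$, and $\Delta=\eta$. Furthermore, $H(x^+,x_h)\le-\eta+R(\mu)$, and (21) and (22) give

$$R(\mu)\le\frac5{\bar h^2}\le\frac{c\,\bar h^{-\gamma}U^N}4\le(1-m_h)\eta.$$

Hence the step is serious.

It remains to verify (22) for $h+1$. The upper bound holds because $U_h$ decreases. The function $U\mapsto U-2U^N$ is increasing on the range in (22). By Bernoulli's inequality,

$$U_{h+1}\ge(4N\bar h)^{-1/(N-1)}\Big(1-\frac1{2N\bar h}\Big)\ge\big(4N(\bar h+1)\big)^{-1/(N-1)}.$$

This completes the induction. Finally, $\eta\ge U_h^N/2$ implies $U_h\to0$. The set of cluster points is therefore $\{0\}\times\{0\}\times[-1,1]$. □

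## 5 Conclusions

We have shown that a double bundle method based on the improvement function converges to a single point, at a polynomial rate, on constrained multiobjective problems with subanalytic DC components. Besides subanalyticity, the result needs a strictly feasible starting point with a bounded level set, and the descent parameter $1-c/(h+1)$. It needs no convexity, smoothness or constraint qualification. For the class of runs allowed by Algorithm 1, the power of $h$ in this parameter cannot be lowered.

The analysis leaves some questions open. The exponent is obtained from resolution of singularities and is not explicit, and the constants depend on the run. The exploration rule gives its stronger stationarity only in the limit. The bundles may also grow within a main iteration, so a version with aggregation would be useful for large problems.
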